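# One-Shot Private Release of Implicit Feedback in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit feedback forms a sparse binary matrix with $n$ users, $m$ items and $s$ interactions. Adding Laplace noise to every entry protects each interaction through any amount of later training, but makes a matrix–vector product cost $nm$ operations instead of $s$. We show that this cost can be removed. For $\varepsilon\le10$, we give a public-coin protocol in which each user sends one $\varepsilon$-differentially private message. The server obtains an unbiased matrix whose spectral error is asymptotically within any fixed factor above one of that of dense Laplace noise. The release, and each product with the released matrix, takes expected time $O(\varepsilon^2s+(n+m)\log^6(n+m))$ after an $O(s)$ pass over the data.

For unweighted implicit matrix factorization of rank $d$, with $s\le(n+m)^2/\ln^3(n+m)$, the private minimizer has excess loss $O(d(n+m)/\varepsilon^2)$. If moreover $n\asymp m$ and $\varepsilon^2s\ge n\log^6n$, then the spectral error and the $O(\varepsilon^2s)$ bits sent are optimal up to constants among one-shot protocols. That many bits are needed even to attain the loss bound at rank one.

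## 1. Introduction

In cross-silo recommendation, several organizations hold parts of a user–item matrix and train a model without revealing individual interactions. Ran et al. (2026) propose DPIMF for this task. It has three aims: pure differential privacy (DP), no accumulation of noise over iterations, and the per-round cost of non-private training on sparse data.

Their privacy proof (their App. G) treats one sweep over the items with the user profiles held fixed. Their training loop repeats that sweep, and the proof covers neither the repetition nor the dependence of the profiles on the data. Perturbing the input avoids both issues, because all training becomes post-processing. However, the perturbed matrix is dense. We ask whether all three aims can hold for a whole training run.

We show that they can, by releasing a matrix that is dense in the item basis but sparse in a family of Hadamard bases. Our contributions are as follows.

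- **A fast release.** We match the leading constant of dense Laplace noise, both in spectral norm and in the variance of every linear query, up to a factor $1+O(\gamma)$ for any fixed $\gamma$. Products take time linear in $s$, plus a near-linear term in $n+m$ (Theorems 1, 2 and 4). To our knowledge, no earlier mechanism, even with a trusted curator, achieves spectral error $O(\sqrt{n+m}/\varepsilon)$ on all inputs with this release and product time.
- **A guarantee for the whole run.** For sparse data and the weight $\alpha_0=1$ preferred by Ran et al., one release serves every rank, regularization weight and iterate (Theorem 3).
- **Lower bounds.** An unbiased release with $N$ nonzero entries loses a factor $\sqrt{nm/N}$ in spectral error (Proposition 1). We also prove lower bounds on error and communication that match our protocol in the range given in the abstract (Theorems 5 and 6).

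Section 2 sets up the problem. Section 3 examines a strawman, and Section 4 gives the protocol. Section 5 analyzes it, and Section 6 gives the lower bounds. Sections 7 and 8 discuss earlier work and limitations.

## 2. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $C,c$ denote positive absolute constants. Constants in $C_\gamma$ and $O_\gamma$ may depend on $\gamma$. **Throughout, $0<\varepsilon\le10$.**

### 2.1. Implicit Matrix Factorization

Let $Y\in\{0,1\}^{n\times m}$ have at most $s$ ones, with $k_u$ of them in row $y_u$. The profiles are $P\in\mathbb R^{d\times n}$ and $Q\in\mathbb R^{d\times m}$. The complementary loss of Ran et al. gives weight $\alpha_0$ to unobserved pairs. Its update for item $i$ uses the data only through

$$\sum_u y_{ui}\,p_up_u^\top,\qquad \sum_u y_{ui}\,p_u,\qquad \sum_u y_{ui}.\tag{1}$$

At $\alpha_0=1$, the non-private item and user updates are alternating minimization of

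$$L_Y(P,Q)=\|Y-P^\top Q\|_F^2+\lambda\left(m\|P\|_F^2+n\|Q\|_F^2\right).\tag{2}$$

The *excess loss* is $\operatorname{exc}_Y(P,Q)=L_Y(P,Q)-\min L_Y$. These definitions also apply to real matrices $Y$.

### 2.2. Differential Privacy

Two inputs are neighbors if they differ in one entry. A mechanism is $\varepsilon$-DP if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors. Adding independent $\mathrm{Lap}(1/\varepsilon)$ noise to each coordinate of a vector with $\ell_1$-sensitivity one is $\varepsilon$-DP (Dwork et al., 2006). Budgets add under adaptive composition.

### 2.3. Problem Formulation

In a *one-shot protocol*, user $u$ computes one message from $y_u$, private coins and public coins. The server computes its output from the messages and the public coins. The protocol is $\varepsilon$-DP if each message is $\varepsilon$-DP for every value of the public coins. When counting bits, we require prefix-free messages.

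Under user set partitioning, each silo runs the protocol for its users, so our bounds do not depend on the number of silos. For item set partitioning, transpose $Y$. Arithmetic, word operations and random draws have unit cost.

## 3. A Strawman Solution

Dense Laplace perturbation answers a linear query $\langle W,Y\rangle$ with variance $2\|W\|_F^2/\varepsilon^2$. When $n$ and $m$ grow proportionally, its spectral error is asymptotic to

$$\sqrt2\,(\sqrt n+\sqrt m)/\varepsilon\tag{3}$$

(Yin et al., 1988). To restore sparsity, one might sample observed and unobserved pairs, perturb them, and reweight them to remove bias. No scheme of this kind keeps the accuracy, even with a trusted curator.

**Proposition 1.** *Let $\hat Y$ be an $\varepsilon$-DP release with $\mathbb E\hat Y=Y$ for all $Y$. Suppose that on input $Y=0$ it has at most $N$ nonzero entries in expectation. Then, on that input,*

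$$\mathbb E\|\hat Y-Y\|^2\ge\frac{nm}{N}\cdot\frac{\max(n,m)}{(e^\varepsilon-1)^2}.$$

*Proof:* Switching on entry $(u,i)$ raises the mean of $\hat Y_{ui}$ by one, and the likelihood ratio is within $e^\varepsilon-1$ of one. Hence $\mathbb E|\hat Y_{ui}|\ge1/(e^\varepsilon-1)$ at $Y=0$. Summing and applying Cauchy–Schwarz gives

$$\frac{(nm)^2}{(e^\varepsilon-1)^2}\le N\,\mathbb E\|\hat Y\|_F^2\le N\min(n,m)\,\mathbb E\|\hat Y\|^2.\qquad∎$$

Taking $N=nm$ shows that the order of (3) is optimal among unbiased releases. It can be attained only by a dense matrix, so fast products must come from some other structure.

## 4. The Full-fledged Protocol

Fix $\gamma\in(0,1/2]$. Let $\bar m$ be the least power of two that is at least $m$, and set

$$t=\lceil20\ln(n+m)\rceil,\qquad \beta=\gamma/\varepsilon^2,\qquad w_0=(t/\gamma)^6,\qquad G=\lceil t^3/\gamma\rceil.$$

### 4.1. Blockwise Hadamard Measurements

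Let $H_B$ be the $B\times B$ Walsh–Hadamard matrix with entries $\pm1$. A uniformly random row $\eta$ satisfies $\mathbb E\eta\eta^\top=I$, so $\langle\eta,x\rangle\eta$ is an unbiased estimate of $x$.

Each user cuts her row into blocks and takes one such measurement per block. One interaction changes one measurement by one, whatever the number of blocks.

### 4.2. Choosing the Number of Blocks

Interactions in the same block interfere with each other. With about $k_u/\beta$ blocks, the interference has variance $O(\beta)$, an $O(\gamma)$ fraction of the Laplace variance. The floor $w_0$ keeps blocks short, which is needed for the sharp spectral constant.

### 4.3. Shared Bases

Split the users into $G$ fixed cohorts of size at most $\lceil n/G\rceil$. Cohort $g$ has an independent public matrix $\Sigma_g\in\mathbb R^{\bar m\times m}$. It maps $e_i$ to $\pm e_{\pi(i)}$, with independent uniform signs and a uniform injection $\pi$.

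Sharing $\Sigma_g$ lets the server reuse its Hadamard transforms across a cohort. Having several cohorts averages out the interference.

**Algorithm 1** (user $u$ in cohort $g$)

1. Draw $\tilde k=k_u+\mathrm{Lap}(1/(\gamma\varepsilon))$.
2. Let $w_u$ be the least power of two that is at least $w_0+\max(\tilde k,0)/\beta$, capped at $\bar m$. Set $B=\bar m/w_u$.
3. Cut $\Sigma_gy_u$ into consecutive blocks $x_1,\dots,x_{w_u}$ of length $B$.
4. For each $h$, take an independent uniform row $\eta_h$ of $H_B$ from the public coins. Compute $\langle\eta_h,x_h\rangle+\mathrm{Lap}(1/((1-\gamma)\varepsilon))$.
5. Round each result, independently and without bias, to an adjacent multiple $c_h$ of $\gamma/\varepsilon$. Send $w_u$ and $c_1,\dots,c_{w_u}$.

The released matrix $\hat Y$, which the server never writes out, has rows

$$\hat y_u=\Sigma_g^\top\,(c_1\eta_1,\dots,c_{w_u}\eta_{w_u}).\tag{4}$$

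## 5. Theoretical Analysis

### 5.1. Privacy Analysis

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP. So is the joint output of any number of training runs on $\hat Y$.*

*Proof:* Fix the public coins. Step 1 is $\gamma\varepsilon$-DP. For each value of $w_u$, the measurements have $\ell_1$-sensitivity one, so Step 4 is $(1-\gamma)\varepsilon$-DP. An entry affects only one user's message, and all later computation is post-processing. ∎

### 5.2. Utility Analysis

**Theorem 2.** *The following hold for every $Y$.*

*(a) $\mathbb E\hat Y=Y$, and $\operatorname{Var}\langle W,\hat Y\rangle\le(1+C\gamma)\,2\|W\|_F^2/\varepsilon^2$ for every fixed $W$.*

*(b) With probability $1-O((n+m)^{-10})$, and also in root mean square,*

$$\|\hat Y-Y\|\le(1+C\gamma)\frac{\sqrt2\,(\sqrt n+\sqrt m)}{\varepsilon}+\frac{Ct^3}{\gamma^2\varepsilon}.$$

*Proof:* See App. B. ∎

For fixed $\gamma$, the last term is of lower order, so the bound recovers (3). The next theorem transfers progress on the private objective to the true one.

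**Theorem 3.** *Suppose that $s\le(n+m)^2/\ln^3(n+m)$. With probability $1-O((n+m)^{-10})$, the objective (2) satisfies*

$$\operatorname{exc}_Y(P,Q)\le2\operatorname{exc}_{\hat Y}(P,Q)+C_\gamma\frac{d(n+m)}{\varepsilon^2}$$

*simultaneously for all $d\ge1$, $\lambda\ge0$, $P$ and $Q$. A minimizer of $L_{\hat Y}$ has expected excess loss $O_\gamma(d(n+m)/\varepsilon^2)$ on $Y$.*

*Proof:* See App. C. ∎

Theorem 4 of Ran et al. concerns one profile with the other factor fixed. Here both factors are learned and published. No spectral gap or incoherence is assumed, and the privacy term does not depend on the number of rounds.

### 5.3. Time Complexity Analysis

**Theorem 4.** *In expectation, the release takes time $O_\gamma(s+(n+m)t^6)$, the users send $O_\gamma(\varepsilon^2s+nt^6)$ bits, and each product with $\hat Y$ or $\hat Y^\top$ takes time $O_\gamma(\varepsilon^2s+(n+m)t^6)$.*

*Proof:* See App. D. ∎

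**Comparison with DPIMF.** For any $\alpha_0$, computing (1) from $\hat Y$ for all items takes $O(d^2)$ products. A round of alternating updates therefore has expected cost

$$O_\gamma\!\left(\varepsilon^2sd^2+(n+m)(d^3+d^2t^6)\right).$$

Apart from the $t^6$ term, this is within the $O(sd^2+(n+m)d^3)$ cost of a round of DPIMF. At $\alpha_0=1$, a round needs only $2d$ products.

## 6. Lower Bounds

We first bound the error of every private one-shot protocol, biased or not.

**Theorem 5.** *Let $r=\lceil\varepsilon^{-2}\rceil$, $d\le\min(n/r,m)$ and $s\ge d\max(n,rm)$. At $\lambda=0$, every $\varepsilon$-DP one-shot protocol has expected excess loss at least $c\,d(n+m/\varepsilon^2)$ on some input with at most $s$ ones. With $d=1$, the same bound holds for the mean squared spectral error of a released matrix.*

*Proof:* See App. E. ∎

Under these conditions, Theorems 2 and 3 have the optimal order if $\varepsilon=\Theta(1)$ or $n=O(m)$.

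A rank-one model has only $n+m$ parameters, so one might hope to learn it with far less communication. In one shot this is impossible, because a user does not know which direction the other users' data will select.

**Theorem 6.** *Let $n\ge300$, $s\le nm$ and $n\le\Delta^2\le cs$. Suppose that a one-shot protocol, private or not, meets one of the following guarantees on all inputs with at most $s$ ones:*

*(a) it outputs a matrix with mean squared spectral error at most $\Delta^2$;*

*(b) it outputs a factorization with expected excess loss at most $\Delta^2$, for $d=1$ and $\lambda=0$.*

*Then on some such input it sends at least $c\,sn/\Delta^2$ bits in expectation.*

*Proof:* See App. F. ∎

For $m=O(n)$ and $\Delta^2\asymp n/\varepsilon^2$, the bound is $\Omega(\varepsilon^2s)$. It matches Theorem 4 once $\varepsilon^2s\ge n\log^6n$.

## 7. Related Work

Hardt and Roth (2012) improve on input perturbation for incoherent matrices, and note the $nm$ cost of generating its noise. Iterative methods (Hardt & Price, 2014; Chien et al., 2021) exploit sparsity and can be more accurate on favorable inputs, but pay for each round. Upadhyay (2018) gives fast $(\varepsilon,\delta)$-DP sketches for a rank fixed in advance, with a multiplicative loss in error. Liu et al. (2024) release graphs in almost linear time, with spectral error that scales with the maximum degree.

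The closest local protocols address communication. Zhou et al. (2022) aggregate sparse vectors by signed random binning with Laplace noise, and our choice of about $\varepsilon^2k_u$ blocks follows theirs. Hillebrand et al. (2025) compress randomized response to $O(\varepsilon s)$ bits. Neither gives fast products with the decoded matrix. Theorems 4 and 6 also identify $\varepsilon^2s$ as the right communication for our accuracy goals, in the range stated above.

Our ingredients have known sources. Single Hadamard measurements are standard in local frequency estimation (Bassily et al., 2017; Acharya et al., 2019). Asi et al. (2023) share a randomized transform among users to compute a mean quickly. Flattening by random signs is due to Ailon and Chazelle (2009), and Pourkamali-Anaraki and Becker (2017) sparsify non-private data after such a transform. The sharp constant rests on the inequality of Brailovskaya and van Handel (2024). Theorem 5 is a standard Assouad-type argument (cf. Duchi et al., 2013).

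## 8. Conclusion

Pure entry-level privacy, a single perturbation and sparse per-round cost can hold together for a whole training run, with essentially the accuracy of dense Laplace noise.

The speedup is asymptotic: we have not optimized $w_0$, which exceeds the number of items in the benchmarks of Ran et al. The constant we match is that of Laplace noise, and randomized response has a smaller one on binary data. We do not bound the number of rounds an optimizer needs, and we prove no loss guarantee for $\alpha_0<1$.

## References

- Acharya, Sun, Zhang. Hadamard response. AISTATS, 2019.
- Ailon, Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput., 2009.
- Asi, Feldman, Nelson, Nguyen, Talwar. Fast optimal locally private mean estimation via random projections. NeurIPS, 2023.
- Bassily, Nissim, Stemmer, Thakurta. Practical locally private heavy hitters. NeurIPS, 2017.
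- Brailovskaya, van Handel. Universality and sharp matrix concentration inequalities. GAFA, 2024.
- Chien, Jain, Krichene, Rendle, Song, Thakurta, Zhang. Private alternating least squares. ICML, 2021.
- Duchi, Jordan, Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- Hardt, Price. The noisy power method. NeurIPS, 2014.
- Hardt, Roth. Beating randomized response on incoherent matrices. STOC, 2012.
- Hillebrand, Suppakitpaisarn, Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv, 2025.
- Liu, Upadhyay, Zou. Almost linear time differentially private release of synthetic graphs. arXiv, 2024.
- Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
- Pourkamali-Anaraki, Becker. Preconditioned data sparsification for big data with applications to PCA and K-means. IEEE Trans. Inf. Theory, 2017.
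- Ran, Ye, Huang, Xu, Hu. Differentially private cross-silo recommendation from implicit feedback. ICML, 2026.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Upadhyay. The price of privacy for low-rank factorization. NeurIPS, 2018.
- Yin, Bai, Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. PTRF, 1988.
- Zhou, Wang, Chan, Fanti, Shi. Locally differentially private sparse vector aggregation. IEEE S&P, 2022.

## A. Technical Lemmas

In Lemmas 1 and 2(a), $X=\sum_jZ_j$ is a sum of independent centered $n\times m$ matrices with $\|Z_j\|\le R$, and

$$\varsigma=\|\mathbb EXX^\top\|^{1/2}+\|\mathbb EX^\top X\|^{1/2},\qquad v^2=\sup_{\|W\|_F\le1}\mathbb E\langle W,X\rangle^2.$$

**Lemma 1** (Brailovskaya & van Handel, 2024). *For $t\ge\ln(n+m)$, except with probability $C(n+m)e^{-t}$,*

$$\|X\|\le\varsigma+C\left(v^{1/2}\varsigma^{1/2}t^{3/4}+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\right).$$

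If $v\le R$ and $t\ge1$, Young's inequality bounds the right side by

$$(1+\gamma)\varsigma+C\gamma^{-2}t^2R.\tag{5}$$

**Lemma 2** (Tropp, 2012). *(a) Except with probability $(n+m)e^{-t}$, we have $\|X\|\le C(\varsigma\sqrt t+Rt)$.*

*(b) Let $A_g$ be independent $m\times m$ matrices with $0\preceq A_g\preceq aI$. Except with probability $me^{-t}$, we have $\|\sum_gA_g\|\le2\|\sum_g\mathbb EA_g\|+at$.*

**Lemma 3** (Marton, 1986). *A distribution on $\{0,1\}^D$ with relative entropy $\kappa$ from the uniform distribution can be coupled to it with expected Hamming distance at most $\sqrt{D\kappa/2}$.*

For a user $u$ in cohort $g$, define

$$F_u=\max_{h,\eta}|\langle\eta,x_h\rangle|,\qquad K_h=\operatorname{Cov}_\eta(\langle\eta,x_h\rangle\eta),\qquad M_u=\Sigma_g^\top\operatorname{diag}(K_1,\dots,K_{w_u})\Sigma_g.$$

Also set

$$\sigma^2=\frac{2}{(1-\gamma)^2\varepsilon^2}+\frac{\gamma^2}{4\varepsilon^2}\le(1+C\gamma)\frac2{\varepsilon^2}.$$

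**Lemma 4.** *Condition on $w_u$.*

1. *Given $\Sigma_g$, we have $\mathbb E\hat y_u=y_u$ and $\operatorname{Cov}(\hat y_u)\preceq\sigma^2I+M_u$. This remains true if the Laplace variables of Step 4 are conditioned to lie in a symmetric interval.*
2. *We have $0\preceq M_u\preceq F_u^2I$ and $\operatorname{tr}M_u\le(B-1)k_u$. In particular, $M_u=0$ if $w_u=\bar m$.*
3. *Averaging over $\Sigma_g$ gives $\mathbb EM_u\preceq2(k_u/w_u)I$.*

*Proof:* Write $c_h=\langle\eta_h,x_h\rangle+\zeta_h$. Given $\eta_h$, the variable $\zeta_h$ is centered with variance at most $\sigma^2$, with or without the truncation. Since $\mathbb E\eta\eta^\top=I$, the vector $c_h\eta_h$ has mean $x_h$ and covariance at most $\sigma^2I+K_h$. The blocks are independent and $\Sigma_g^\top\Sigma_g=I$, which gives part 1.

Part 2 follows from $K_h=\mathbb E[\langle\eta,x_h\rangle^2\eta\eta^\top]-x_hx_h^\top$, whose trace is $(B-1)\|x_h\|^2$.

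For part 3, assume $B>1$ and write $y=y_u$. Two distinct items share a block with probability $p=(B-1)/(\bar m-1)\le1/w_u$. Given $\pi$ and $\eta$, the measurement of a block is $f=\sum_l\tau_ly_l$. The sum is over the items in the block, and the $\tau_l$ are independent uniform signs.

Given $\pi$, entry $(i,j)$ of $M_u$ has mean $\mathbb E[f^2\tau_i\tau_j]-y_iy_j$ if $i$ and $j$ share a block, and is zero otherwise. For $i\ne j$ this mean is $y_iy_j$. For $i=j$ it is the number of other ones in the block. Therefore

$$\mathbb EM_u=p\left(k_uI+yy^\top-2\operatorname{diag}(y)\right)\preceq2pk_uI.\qquad∎$$

## B. Proof of Theorem 2

Write $X=\hat Y-Y$. We use $1\le10/\varepsilon$ freely.

**Step 1: block counts.** Call $u$ *good* if $w_u=\bar m$ or $w_u\ge k_u/\beta$. Otherwise $\tilde k<k_u-\beta w_0$, which has probability at most

$$\exp(-\gamma^2w_0/\varepsilon)\le\exp(-t^6/(10\gamma^4))\le\gamma e^{-t}.$$

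By Lemma 4, the unconditional mean of $M_u$ is at most $(2\beta+2m\gamma e^{-t})I\preceq C\beta I$. Given the $w_u$ and $\Sigma_g$, the rows of $X$ are independent and centered. They are therefore uncorrelated, and part (a) follows.

From now on, fix values of the $w_u$ for which every user is good. These values are independent of the $\Sigma_g$.

**Step 2: shared bases.** The number of ones in a block is hypergeometric with mean $k_u/w_u\le\max(\beta,1)$. By the Chernoff bound, it is at most $Ct/\varepsilon^2$ except with probability $e^{-t}$. Apply Hoeffding's inequality to the signs, and take a union bound over the $n\bar m$ triples $(u,h,\eta)$. Except with probability $3n\bar me^{-t}$,

$$F_u\le F:=Ct/\varepsilon\quad\text{for all }u.\tag{6}$$

The matrices $A_g=\sum_{u\in g}M_u\mathbf 1\{F_u\le F\}$ are independent. They satisfy $0\preceq A_g\preceq\lceil n/G\rceil F^2I$ and $\sum_g\mathbb EA_g\preceq2\beta nI$. By Lemma 2(b), outside a further event of probability $me^{-t}$,

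$$\Big\|\sum_uM_u\Big\|\le4\beta n+\lceil n/G\rceil F^2t\le C(\gamma n+t^3)/\varepsilon^2.\tag{7}$$

Fix matrices $\Sigma_g$ for which (6) and (7) hold.

**Step 3: the sum over blocks.** Condition on every Laplace variable of Step 4 of Algorithm 1 having magnitude at most $2t/\varepsilon$. This fails with probability at most $n\bar me^{-t}$, and it preserves independence across blocks.

Now $X=\sum_{u,h}Z_{u,h}$, where $Z_{u,h}$ is supported on row $u$ and contains the image of $c_h\eta_h-x_h$ under $\Sigma_g^\top$. These matrices are independent and centered. Since $|c_h|\le Ct/\varepsilon$ and $B\le\max(1,2m/w_0)$,

$$\|Z_{u,h}\|\le R:=\frac{Ct}{\varepsilon}\left(1+\frac{\gamma^3\sqrt m}{t^3}\right),\qquad v\le\sqrt{\sigma^2+F^2}\le\frac{Ct}\varepsilon\le R.\tag{8}$$

The matrix $\mathbb EXX^\top$ is diagonal, with entries at most $m\sigma^2+\operatorname{tr}M_u\le m\sigma^2+2\beta m$. Also $\mathbb EX^\top X\preceq n\sigma^2I+\sum_uM_u$. With (7), this gives

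$$\varsigma\le(1+C\gamma)\sqrt2(\sqrt n+\sqrt m)/\varepsilon+Ct^{3/2}/\varepsilon.$$

Finally, $\gamma^{-2}t^2R\le C(\gamma^{-2}t^3+\gamma\sqrt m)/\varepsilon$. Substituting into (5) proves the high-probability bound.

**Step 4: mean square.** Without any conditioning, each entry of $X$ has $L_4$ norm at most $C(m+1/\varepsilon)$. Thus $\|X\|_F^2$ has $L_2$ norm at most $C(n+m)^4/\varepsilon^2$. By Cauchy–Schwarz, an event of probability $O((n+m)^{-10})$ contributes $O(1/\varepsilon^2)$ to $\mathbb E\|X\|_F^2$, and hence to $\mathbb E\|X\|^2$. ∎

## C. Proof of Theorem 3

In this proof, constants may depend on $\gamma$. Set $\Lambda=\sqrt{n+m}/\varepsilon$ and work under the conditioning of App. B. Since $t^3\le C\sqrt{n+m}$, we have $Rt\le C\Lambda$, and $\|X\|\le C\Lambda$ with the required probability.

**Step 1: noise on the leading singular spaces.** For $\theta\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$, let $U_\theta,V_\theta$ hold the left and right singular vectors of $Y$ with singular value at least $\theta$. There are $r_\theta\le s/\theta^2$ of each, so only $O(t)$ values of $\theta$ matter.

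We have $\|U_\theta^\top e_u\|\le\|y_u\|/\theta\le\sqrt m/\theta$. Hence each summand of $U_\theta^\top XV_\theta$ has norm at most $R\sqrt m/\theta$. Both second-moment matrices of this sum have norm at most $r_\theta v^2$. Lemma 2(a), (8) and a union bound give, with the required probability and for all $\theta$,

$$\theta\|U_\theta^\top XV_\theta\|\le C\left(t^{3/2}\sqrt s/\varepsilon+\sqrt m\,Rt\right)\le C\Lambda^2.\tag{9}$$

The last inequality uses the assumption on $s$. Steps 2–4 are deterministic.

**Step 2: approximate singular pairs.** For unit vectors $a,b$ and $\mu>0$, let $\rho^2=\|Yb-\mu a\|^2+\|Y^\top a-\mu b\|^2$. We claim that

$$\mu\,|a^\top Xb|\le C(\Lambda^2+\Lambda\rho).\tag{10}$$

This is immediate if $\mu\le2\Lambda$. Otherwise choose $\theta$ with $\mu/4<\theta\le\mu/2$. Let $a^\perp,b^\perp$ be the components of $a,b$ orthogonal to $U_\theta,V_\theta$. Projecting the two residuals gives

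$$\mu\|a^\perp\|\le\theta\|b^\perp\|+\rho,\qquad\mu\|b^\perp\|\le\theta\|a^\perp\|+\rho.$$

Adding these yields $\mu(\|a^\perp\|+\|b^\perp\|)\le4\rho$. Thus

$$\mu|a^\top Xb|\le4\theta\|U_\theta^\top XV_\theta\|+4\rho\|X\|,$$

and (9) proves the claim.

**Step 3: excess loss controls the residuals.** Set $\nu=\lambda\sqrt{nm}$. After rescaling $P$ and $Q$ by reciprocal factors, the regularizer is $\nu(\|P\|_F^2+\|Q\|_F^2)$.

Let $e=\operatorname{exc}_Y(P,Q)$. Write the singular value decomposition $P^\top Q=\sum_jz_ja_jb_j^\top$, with at most $d$ terms and $z_j>0$. The factors with rows $\sqrt{z_j}a_j$ and $\sqrt{z_j}b_j$ minimize the regularizer among factorizations of this product. Their excess loss is therefore at most $e$.

Set $\mu_j=z_j+\nu$. With the second factor fixed, the optimal rows of the first are $\sqrt{z_j}\,Yb_j/\mu_j$. Moving to them lowers the loss by

$$\sum_j\frac{z_j}{\mu_j}\|Yb_j-\mu_ja_j\|^2,$$

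which must be at most $e$. The same holds with the factors exchanged. So the residuals $\rho_j$ of the triples $(a_j,b_j,\mu_j)$ satisfy $\sum_j(z_j/\mu_j)\rho_j^2\le2e$. By (10), Cauchy–Schwarz and $z_j/\mu_j\le1$,

$$|\langle X,P^\top Q\rangle|\le C\left(d\Lambda^2+\Lambda\sqrt{de}\right).\tag{11}$$

**Step 4: comparing the objectives.** The difference $L_Y-L_{\hat Y}$ equals $2\langle X,P^\top Q\rangle$ plus a constant. Apply (11) to $(P,Q)$ and to a minimizer of $L_Y$. This gives

$$e\le\operatorname{exc}_{\hat Y}(P,Q)+Cd\Lambda^2+C\Lambda\sqrt{de}.$$

The last term is at most $e/2+Cd\Lambda^2$, which proves the first claim.

For the expectation, compare a minimizer of $L_{\hat Y}$ with zero factors to get $L_{\hat Y}(P,Q)\le\|\hat Y\|_F^2$. Its loss on $Y$ is then always at most $C(\|X\|_F^2+nm)$. By Step 4 of App. B, the failure event contributes $O(1/\varepsilon^2)$. ∎

## D. Proof of Theorem 4

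**Size.** Let $N=\sum_uw_u$. Since $\mathbb E\max(\tilde k,0)\le k_u+1/(\gamma\varepsilon)$,

$$\mathbb EN\le2\varepsilon^2s/\gamma+4nw_0.$$

**Release.** Drawing the $\Sigma_g$ and building a parity table takes time $O(G\bar m)$. A Hadamard entry then costs one bitwise AND and one lookup. Each interaction updates one measurement, so user $u$ takes time $O(k_u+w_u)$.

**Products.** Let $\mathcal T$ stack the matrices $(I_{\bar m/B}\otimes H_B)\Sigma_g$ over all cohorts $g$ and all powers of two $B\le\bar m$. By (4), $\hat Y=A\mathcal T$, where row $u$ of $A$ has at most $w_u$ nonzero entries, namely the $c_h$.

The fast Walsh–Hadamard transform applies $\mathcal T$ or $\mathcal T^\top$ in time $O(G\bar m\log^2(2\bar m))$. Each product therefore costs $O(N+mt^5/\gamma)$.

**Communication.** Encode $\log_2w_u$ and the integers $\varepsilon c_h/\gamma$ in signed unary. We have $\varepsilon|c_h|\le1+\varepsilon^2c_h^2$ and $\mathbb E[\sum_hc_h^2\mid w_u]\le k_u+w_u\sigma^2$. So user $u$ sends $O((\mathbb Ew_u+\varepsilon^2k_u)/\gamma)$ bits in expectation. Summing over users completes the proof. ∎

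## E. Proof of Theorem 5

We use two random inputs, with all unspecified entries zero.

- In the first, there are $d$ groups of $r$ users, and each group shares an independent uniform row.
- In the second, the first $d$ columns are uniform.

Both have rank at most $d$ and at most $s$ ones. The excess loss is thus $\|P^\top Q-Y\|_F^2$.

Fix the public coins and all underlying bits but one. Flipping that bit changes one entry for each of at most $r$ users. Two densities with ratio in $[e^{-\varepsilon},e^\varepsilon]$ have Hellinger affinity at least $1/\cosh(\varepsilon/2)\ge e^{-\varepsilon^2/8}$.

The messages are independent, so the two transcript densities $f_0,f_1$ satisfy $\int\sqrt{f_0f_1}\ge e^{-r\varepsilon^2/8}\ge e^{-13}$. Every estimate of the bit then has mean squared error at least

$$\frac14\int\min(f_0,f_1)\ge\frac18\Big(\int\sqrt{f_0f_1}\Big)^2\ge c.$$

Summing over entries gives $c\,drm$ for the first input and $c\,dn$ for the second.

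For the spectral claim, take $d=1$. On the first input, the squared spectral error is at least $r$ times the squared error of the group's average row. On the second, it is at least the squared error of the first column. The same bound per bit gives $c\,rm$ and $cn$. ∎

## F. Proof of Theorem 6

**The input.** Set $n_1=\lfloor n/300\rfloor\ge n/600$, $n_2=n-n_1$ and $r=\lceil10^6\Delta^2/n\rceil$. Let $D$ be the largest even integer that is at most $s/(nr)$. For a small enough constant $c$ in the hypothesis, $D\ge2$, and so $D\ge s/(2nr)$. Also $Dr\le s/n\le m$.

Let $\Theta\in\{0,1\}^{n_1\times D}$ be uniform, with rows $\theta_u$. Independently, let $\xi\in\{0,1\}^D$ be uniform among vectors of weight $D/2$. Let $Y_0$ consist of $\Theta$ followed by $n_2$ copies of the row $\xi$.

Form $Y$ by repeating each column of $Y_0$ exactly $r$ times and padding with zero columns. Then $Y$ has at most $s$ ones, and $Y=\sqrt r\,Y_0V^\top$ for a fixed matrix $V$ with orthonormal columns.

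Suppose that the expected communication is at most $2^{-10}n_1D$. We derive a contradiction. This proves the theorem, since $n_1D\ge s/(1200r)\ge c\,sn/\Delta^2$.

**Step 1: many directions remain uncertain.** Let $\mathcal F$ consist of the public coins and the first $n_1$ messages. Let $\kappa$ be the relative entropy of the law of $\Theta$ given $\mathcal F$ from the uniform law. The messages are prefix-free, so $\mathbb E\kappa=I(\Theta;\mathcal F)\le2^{-10}n_1D$. With probability at least $1/2$, we therefore have $\kappa\le2^{-9}n_1D$.

Define $K=\sum_{u\le n_1}\operatorname{Cov}(\theta_u\mid\mathcal F)$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $n_1/16$, and set $\ell=D-\operatorname{tr}\Pi$.

On the event above, Lemma 3 couples the conditional law of $\Theta$ to a uniform $\Theta'$ with $\mathbb E\|\Theta-\Theta'\|_F^2\le n_1D/32$. The total variance of $\Theta'(I-\Pi)$ is $n_1\ell/4$, while that of $\Theta(I-\Pi)$ is at most $n_1\ell/16$. The triangle inequality for standard deviations gives

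$$\sqrt{n_1\ell/4}\le\sqrt{n_1\ell/16}+\sqrt{n_1D/32}.$$

Hence $\ell\le D/2$ on this event, and $\mathbb E\operatorname{tr}\Pi\ge D/4$.

The unit vector $b_0=\xi/\|\xi\|$ is independent of $\mathcal F$. Its second-moment matrix has diagonal entries $1/D$ and equal off-diagonal entries in $[0,1/(2D)]$, so it dominates $I/(2D)$. Thus $\mathbb E\|\Pi b_0\|^2\ge1/8$.

**Step 2: products near $b_0$ cannot be estimated.** Let $p\in\mathbb R^n$ and a unit vector $b\in\mathbb R^m$ be computed from $\mathcal F$, $\xi$ and independent coins. This includes any output of the server. Set $b'=V^\top b$ and $\delta=\mathbb E\min_\pm\|b'\pm b_0\|^2$.

Given $\mathcal F$, the pair $(p,b)$ is independent of $\Theta$. Using $\|\Pi b'\|^2\ge\frac12\|\Pi b_0\|^2-\min_\pm\|b'\pm b_0\|^2$, we obtain

$$\mathbb E\|p-Yb\|^2\ge r\,\mathbb E[b'^\top Kb']\ge\frac{rn_1}{16}\Big(\frac1{16}-\delta\Big).$$

In particular,

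$$\delta\le1/32\quad\Longrightarrow\quad\mathbb E\|p-Yb\|^2\ge rn_1/512>\Delta^2.\tag{12}$$

**Step 3: the two guarantees.** In case (a), let $\hat Y$ be the output, and take $b=Vb_0$ and $p=\hat Yb$. Then $\delta=0$, and (12) contradicts the spectral guarantee.

In case (b), write the output as $pb^\top$ with $\|b\|=1$. Its excess loss is

$$\left(\|Y\|^2-\|Yb\|^2\right)+\|p-Yb\|^2.$$

Both terms are nonnegative, so each has expectation at most $\Delta^2$. The construction gives

$$\|Y\|^2\ge\frac{n_2Dr}2,\qquad\|Yb\|^2\le\frac{n_2Dr}2\langle b',b_0\rangle^2+n_1Dr.$$

Since $\min_\pm\|b'\pm b_0\|^2\le2(1-\langle b',b_0\rangle^2)$ and $n_2D\ge n$, the bound on the first term yields

$$\delta\le\frac{4n_1}{n_2}+\frac{4\Delta^2}{n_2Dr}\le\frac4{299}+\frac4{10^6}<\frac1{32}.$$

Now (12) contradicts the bound on the second term. ∎
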